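\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newtheorem{thr}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of Propagation of Chaos for a Wilson-Cowan Network with Nonlinear Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MacLaurin, Salhi and Toumi proved propagation of chaos for a multipopulation network of Wilson-Cowan neurons, driven by independent additive Brownian noise and coupled through the non-Lipschitz kernel $(x-y)S(y)$. We give a short proof of their theorem. One elementary inequality yields both the well-posedness of the mean-field equation and the convergence of the network, without Gaussian theory, tail estimates, truncation or stopping times. We assume that $S$ is bounded, that $S(x)$ and $xS(x)$ are Lipschitz, and that the $N$ groups of neurons start from i.i.d.\ square-integrable states. These hypotheses are weaker than the original ones. On every fixed time interval the proof also gives the classical rate $O(N^{-1/2})$.
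\end{abstract}

\section{Introduction}

A large network of noisy neurons can often be described by one representative neuron, which feels the others only through its own probability law. This description is justified by propagation of chaos: as the network grows, any fixed number of neurons become independent. For a system
\[
dX^i_t = \Big(\mathfrak{b}(X^i_t) + \frac1N\sum_{j=1}^N g(X^i_t,X^j_t)\Big)dt + dW^i_t
\]
with Lipschitz coefficients, the standard proof is that of Sznitman \cite{sznitman}. One drives independent copies of the limit process with the noises of the network, and bounds the difference by a variance computation and Gronwall's inequality.

MacLaurin, Salhi and Toumi \cite{mst} studied several populations of Wilson-Cowan neurons \cite{wc} joined by electrical synapses. In their model $g(x,y)$ is a multiple of $(x-y)S(y)$, for a sigmoid $S$. The product $xS(y)$ is not Lipschitz, so the standard proof does not apply as it stands. They construct the limit by showing that it must be Gaussian and solving the differential equations for its mean and variance. They then prove convergence by truncating the limit process at a level $M$, bounding the remainder with Borell's inequality, and letting $M$ grow slowly with $N$. They state no rate, and suggest that it is probably slower than $N^{-1/2}$.

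Truncation combined with exponential moments is also the method of the general results on locally Lipschitz coefficients in \cite{bcc,erny,liu}. For certain optimization and sampling algorithms, the classical rate was obtained by localizing an empirical moment instead. Gerber, Hoffmann and Vaes \cite{ghv} discard an event of small probability, and Vaes \cite{vaes} uses stopping times, together with exchangeability to turn an unbounded factor into an empirical moment. The closest work on neurons is that of Bossy, Faugeras and Talay \cite{bft}. Their chemical synapses also multiply an unbounded voltage by an average of bounded variables, and they use this boundedness to prove a quantitative coupling estimate. Their model differs from that of \cite{mst}, where the presynaptic neuron also acts through the unbounded term $yS(y)$.

In this paper we prove the theorems of \cite{mst} without localization. Averaged over the neurons, the troublesome term is a product of two empirical quantities: the error in the mean conductance, and the first absolute moment of the network. We add this moment to the finite list of averages which we compare with their limits. Let $\delta$ be the largest error in the list, let $m$ be the limiting moment, and let $K$ bound the conductance. The product is then at most
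\begin{equation}\label{idea}
\min(\delta,2K)\,(m+\delta)\le (m+2K)\,\delta .
\end{equation}
This bound is linear in $\delta$ with a deterministic coefficient, which is all that Sznitman's argument needs.

The coupling is taken from \cite{sznitman}, and the treatment of additive noise as an input path goes back to Tanaka \cite{tanaka}; see also \cite{cdfm}. We claim no priority for averaging over the particles or for exploiting the bounded factor, separately or together; compare \cite{bft,vaes}. Our contribution is to reduce both the well-posedness theorem and the convergence theorem of \cite{mst} to the single estimate \eqref{idea}, in the form of Lemma \ref{key}.

Section \ref{model} sets out the model. Section \ref{theory} states and proves the two main theorems. Section \ref{example} shows by an example that the rate cannot be improved under our assumptions, and ends with a brief discussion.

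\section{Mathematical Model and Assumptions}\label{model}

We use the model and indexing of \cite{mst}. There are $P$ populations and $N=2n+1$ groups of neurons, labelled by $i\in\{-n,\dots,n\}$. Each group has $2s_\alpha+1$ neurons of population $\alpha\in\{1,\dots,P\}$, labelled by $p\in\{-s_\alpha,\dots,s_\alpha\}$, where the integers $s_\alpha\geq0$ are fixed. The state of a group lies in $\T=\R^{\bar s}$, with $\bar s=\sum_\alpha(2s_\alpha+1)$.

Every space $\R^d$ carries the maximum norm $\norm{\cdot}$. Elements of $\T$ are multiplied coordinate by coordinate, so that $\norm{xy}\le\norm{x}\norm{y}$. We fix $T>0$, and write $\norm{Y}^*_t=\sup_{s\le t}\norm{Y_s}$ for a path $Y$ and $\mu(\phi)=\int\phi\,d\mu$ for a measure $\mu$.

Let $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfy the usual conditions and carry independent Wiener processes $W^{i,\alpha,p}$, $i\in\Z$. The network evolves on $[0,T]$ according to
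\begin{multline}\label{network}
dX^{i,\alpha,p}_t=\Big[-\frac1\tau X^{i,\alpha,p}_t+I^\alpha(t)\\
+\frac1N\sum_{j,\beta,q}\bar J^{\alpha\beta}\big(X^{i,\alpha,p}_t-X^{j,\beta,q}_t\big)S(X^{j,\beta,q}_t)\Big]dt+\sigma^\alpha dW^{i,\alpha,p}_t .
\end{multline}
Here $\tau>0$, $\sigma^\alpha\ge0$ and $\bar J^{\alpha\beta}\in\R$ are constants, and the currents $I^\alpha$ are deterministic and continuous. Throughout the paper we make two assumptions.
\begin{itemize}
\item[(A1)] $S$ is bounded, and both $S$ and $x\mapsto xS(x)$ are Lipschitz.
\item[(A2)] The initial states $(X^i_0)_{i\in\Z}$ are i.i.d., square-integrable, $\mathcal F_0$-measurable and independent of the Wiener processes.
\end{itemize}
Both hold in \cite{mst}. There the initial state is a constant, and $S$ is twice differentiable with $0<S<1$ and $|xS'(x)|\le C_S$. Hence $S'$ is bounded on $[-1,1]$ by continuity and elsewhere by $C_S$, while $|(xS(x))'|\le 1+C_S$.

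To shorten \eqref{network}, define $F,f:\T\to\T$ and $h:\T\to\R$ by
\begin{gather*}
F(y)^{\alpha,p}=-\frac1\tau+\sum_{\beta,q}\bar J^{\alpha\beta}S(y^{\beta,q}),\qquad
f(y)^{\alpha,p}=-\sum_{\beta,q}\bar J^{\alpha\beta}y^{\beta,q}S(y^{\beta,q}),\\
h(y)=\norm{y},
\end{gather*}
and let $\Phi=(F,f,h):\T\to\R^{2\bar s+1}$. By (A1) we can fix $K\ge1$ such that, for all $x,y\in\T$,
\begin{equation}\label{K}
\norm{F(y)}\le K,\qquad \norm{f(y)}\le K\norm{y},\qquad \norm{\Phi(x)-\Phi(y)}\le K\norm{x-y}.
\end{equation}
For a probability measure $\mu$ on $\T$ which integrates $f$, put
\begin{equation}\label{drift}
b(x,\mu)=\mu(F)\,x+\mu(f),\qquad\text{so that}\qquad \norm{b(x,\mu)}\le K\big(\norm{x}+\mu(h)\big).
\end{equation}
The remaining terms are collected in the inputs
\[
Z^{i,\alpha,p}_t=X^{i,\alpha,p}_0+\int_0^tI^\alpha(s)\,ds+\sigma^\alpha W^{i,\alpha,p}_t .
\]
The $Z^i$ are i.i.d.\ continuous processes, and $\norm{Z^i}^*_T$ is square-integrable by Doob's inequality. Equation \eqref{network} now reads
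\begin{equation}\label{network2}
X^i_t=Z^i_t+\int_0^t b(X^i_s,\hat\mu_s)\,ds,\qquad \hat\mu_s=\frac1N\sum_{j=-n}^n\delta_{X^j_s}.
\end{equation}

\begin{thr}\label{thm1}
Under (A1) and (A2), equation \eqref{network} has a unique strong solution, and $\E\norm{X^i}_T^*<\infty$ for every $i$.
\end{thr}
\begin{proof}
As a function of the state $x\in\T^N$, the drift in \eqref{network2} is locally Lipschitz and has norm at most $2K\norm{x}$. For fixed input paths, \eqref{network2} is an ordinary differential equation for $(X^i-Z^i)_i$. By the Cauchy-Lipschitz theorem it has a unique solution on $[0,T]$. The solution up to time $t$ depends continuously on the inputs up to time $t$, so it is adapted. Gronwall's inequality gives $\max_i\norm{X^i}^*_T\le e^{2KT}\max_i\norm{Z^i}^*_T$.
\end{proof}

\section{The mean-field limit and propagation of chaos}\label{theory}

Write $Z=Z^0$. The mean-field equation of \cite{mst} is, in the present notation,
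\begin{equation}\label{mf}
\bar X_t=Z_t+\int_0^tb(\bar X_s,\bar\mu_s)\,ds,\qquad \bar\mu_s=\Law(\bar X_s).
\end{equation}
A solution is a continuous adapted process for which the integrals exist and the equation holds. Since $F$ is bounded, existence of the integrals means that $\bar\mu_s(f)$ is defined for almost every $s$ and is integrable over $[0,T]$.

\begin{thr}\label{thm2}
Under (A1) and (A2), equation \eqref{mf} has a unique solution. It is a strong solution, and
\begin{equation}\label{moment}
\E\Big[\sup_{t\in[0,T]}\norm{\bar X_t}^2\Big]<\infty .
\end{equation}
\end{thr}

Let $\bar\mu$ be the law of this solution on $\mathcal C([0,T],\T)$. With its marginals $\bar\mu_s$ now fixed, define $\bar X^i$ by
\begin{equation}\label{copies}
\bar X^i_t=Z^i_t+\int_0^tb(\bar X^i_s,\bar\mu_s)\,ds .
\end{equation}
This is a linear equation with continuous deterministic coefficients. Thus $\bar X^i$ is a continuous function of $Z^i$, the same function for every $i$, and $\bar X^0=\bar X$. In particular the $\bar X^i$ are i.i.d.\ with law $\bar\mu$.

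\begin{thr}\label{thm3}
Under (A1) and (A2), for each $T>0$ there is a constant $C$, independent of $n$, such that for every $i\in\{-n,\dots,n\}$,
\[
\E\Big[\sup_{t\in[0,T]}\norm{X^i_t-\bar X^i_t}\Big]\le\frac{C}{\sqrt{2n+1}} .
\]
\end{thr}

Taking $i=1$ and letting $n\to\infty$ gives \cite[Theorem 3]{mst}.

\begin{rem}
It follows that the joint law of any $k$ distinct groups is within $kCN^{-1/2}$ of $\bar\mu^{\otimes k}$, in the first Wasserstein distance for the supremum norm on $\mathcal C([0,T],\T^k)$.
\end{rem}

\subsection{Existence and Uniqueness for the Mean Field Equation}

We use Picard iteration. The Lipschitz estimate which it needs is supplied by Lemma \ref{key}, proved directly afterwards.

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\mathcal H$ be the Banach space of continuous adapted $\T$-valued processes $Y$ with $|Y|_T<\infty$, where $|Y|_t:=\E\norm{Y}^*_t$. For any solution of \eqref{mf}, the bound $\norm{F}\le K$ and Gronwall's inequality give
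\[
\norm{\bar X}^*_T\le e^{KT}\Big(\norm{Z}^*_T+\int_0^T\norm{\bar\mu_s(f)}ds\Big).
\]
The last integral is a finite constant, so every solution satisfies \eqref{moment}. The solutions are therefore exactly the fixed points in $\mathcal H$ of
\[
\Psi(Y)_t=Z_t+\int_0^tb\big(Y_s,\Law(Y_s)\big)\,ds .
\]
By \eqref{drift}, $|\Psi(Y)|_t\le|Z|_T+2K\int_0^t|Y|_s\,ds$. Hence $\Psi$ maps $\mathcal H$ into itself and preserves the closed set
\[
\mathcal B=\big\{Y\in\mathcal H:\ |Y|_t\le|Z|_T\,e^{2Kt}\text{ for all }t\in[0,T]\big\}.
\]
Put
\[
R=|Z|_T\,e^{2KT},\qquad L=K(R+2K+2).
\]
For $Y\in\mathcal H$ and $Y'\in\mathcal B$, apply Lemma \ref{key} with $U=Y_s$, $V=Y'_s$ and $\nu=\Law(Y'_s)$. Here $\nu(h)\le R$, and $\norm{\mu(\Phi)-\nu(\Phi)}\le K\,\E\norm{Y_s-Y'_s}$ by \eqref{K}. We obtain
\begin{equation}\label{picard}
|\Psi(Y)-\Psi(Y')|_t\le L\int_0^t|Y-Y'|_s\,ds .
\end{equation}
The iterates $Y^{(0)}=0$, $Y^{(k+1)}=\Psi(Y^{(k)})$ stay in $\mathcal B$, and by induction
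\[
|Y^{(k+1)}-Y^{(k)}|_t\le R\,(Lt)^k/k!\,.
\]
They converge to some $\bar X\in\mathcal B$, which is a fixed point by \eqref{picard}. Like the iterates, it is adapted to the completed filtration of $Z$, so it is a strong solution. If $Y$ is any solution, then \eqref{picard} with $Y'=\bar X$ and Gronwall's inequality give $Y=\bar X$.
\end{proof}

The constant in the next lemma involves the first moment of $\nu$, but not that of $\mu$. The measure $\nu$ need not be the law of $V$.

\begin{lem}\label{key}
Assume (A1). Let $U,V$ be integrable $\T$-valued random variables on any probability space, with expectation $\mathsf E$. Let $\mu$ be the law of $U$, and let $\nu$ be a probability measure on $\T$ with $\nu(h)<\infty$. Then
\[
\mathsf E\norm{b(U,\mu)-b(V,\nu)}\le K\,\mathsf E\norm{U-V}+\big(\nu(h)+2K+1\big)\norm{\mu(\Phi)-\nu(\Phi)} .
\]
\end{lem}
\begin{proof}
Let $\delta=\norm{\mu(\Phi)-\nu(\Phi)}$, and write
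\[
b(U,\mu)-b(V,\nu)=\nu(F)(U-V)+\big(\mu(f)-\nu(f)\big)+\big(\mu(F)-\nu(F)\big)U .
\]
The first two terms have norms at most $K\norm{U-V}$ and $\delta$. Since $\mathsf E\norm{U}=\mu(h)$, the expected norm of the third is at most
\[
\norm{\mu(F)-\nu(F)}\,\mu(h)\le\min(\delta,2K)\big(\nu(h)+\delta\big)\le\big(\nu(h)+2K\big)\delta .\qedhere
\]
\end{proof}

\subsection{Propagation of Chaos}

We now apply the same lemma on a different probability space: the set of groups $\{-n,\dots,n\}$, with the uniform measure.

\begin{proof}[Proof of Theorem \ref{thm3}]
By uniqueness, permuting the i.i.d.\ inputs $Z^i$ permutes the pairs $(X^i,\bar X^i)$. Hence
\[
u(t):=\E\norm{X^i-\bar X^i}^*_t
\]
does not depend on $i$. It is finite by Theorems \ref{thm1} and \ref{thm2}.

Fix $s$ and $\omega$, and take $U(i)=X^i_s(\omega)$, $V(i)=\bar X^i_s(\omega)$ and $\nu=\bar\mu_s$ in Lemma \ref{key}. The law of $U$ is $\hat\mu_s$, and $\bar\mu_s(h)\le R$ because $\bar X\in\mathcal B$. Therefore
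\begin{multline}\label{averaged}
\frac1N\sum_i\norm{b(X^i_s,\hat\mu_s)-b(\bar X^i_s,\bar\mu_s)}\\
\le\frac KN\sum_i\norm{X^i_s-\bar X^i_s}+(R+2K+1)\norm{\hat\mu_s(\Phi)-\bar\mu_s(\Phi)} .
\end{multline}
Let $v^2=\sup_{s\le T}\sum_{r=1}^{2\bar s+1}\operatorname{Var}\big(\Phi^r(\bar X_s)\big)$, which is finite by \eqref{K} and \eqref{moment}. As $\Phi$ is $K$-Lipschitz and the $\Phi(\bar X^i_s)$ are i.i.d.\ with mean $\bar\mu_s(\Phi)$,
\begin{align}
\E\norm{\hat\mu_s(\Phi)-\bar\mu_s(\Phi)}
&\le Ku(s)+\E\Big\|\frac1N\sum_i\Phi(\bar X^i_s)-\bar\mu_s(\Phi)\Big\|\nonumber\\
&\le Ku(s)+vN^{-1/2}.\label{lln}
\end{align}
In the last step we bounded the maximum norm by the Euclidean norm and used the Cauchy-Schwarz inequality.

Subtract \eqref{copies} from \eqref{network2}, take the supremum norm over $[0,t]$, average over $i$ and take expectations. By \eqref{averaged} and \eqref{lln},
\begin{align*}
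u(t)&\le\int_0^t\Big[Ku(s)+(R+2K+1)\big(Ku(s)+vN^{-1/2}\big)\Big]ds\\
&\le L\int_0^t\big(u(s)+vN^{-1/2}\big)\,ds .
\end{align*}
Gronwall's inequality gives $u(T)\le v\,(e^{LT}-1)\,N^{-1/2}$.
\end{proof}

\section{An explicit example and discussion}\label{example}

A linear example shows that the exponent in Theorem \ref{thm3} cannot be improved over the class (A1)--(A2). Take $P=1$, $s_1=0$, $\tau=\sigma^1=1$, $I^1=0$, $X^i_0=0$, $\bar J^{11}=2$ and $S\equiv\frac12$. Then $b(x,\mu)=-\int y\,d\mu(y)$, so $\bar X^i=W^i$. The process $O=N^{-1/2}\sum_jX^j$ solves
\[
dO_t=-O_t\,dt+dB_t,\qquad O_0=0,
\]
where $B=N^{-1/2}\sum_jW^j$ is a Wiener process. Thus the law of $O$ does not depend on $N$. Since
\[
X^i_t-\bar X^i_t=-N^{-1/2}\int_0^tO_s\,ds,
\]
the expectation in Theorem \ref{thm3} equals $cN^{-1/2}$ for a constant $c>0$.

The Gaussian description of the limit, which is the starting point of \cite{mst}, can be read off once Theorem \ref{thm2} is known. If the initial state is constant, each coordinate of \eqref{mf} is a linear equation with deterministic coefficients, driven by its own Wiener process. The coordinates are therefore independent Gaussian processes. With $I(t)^{\alpha,p}=I^\alpha(t)$ and $\sigma^{\alpha,p}=\sigma^\alpha$, their means $m(t)\in\T$ and variances $Q(t)\in\T$ satisfy
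\[
\frac{dm}{dt}=\bar\mu_t(F)\,m+\bar\mu_t(f)+I(t),\qquad \frac{dQ}{dt}=2\bar\mu_t(F)\,Q+\sigma^2 .
\]
As $\bar\mu_t$ is determined by $(m(t),Q(t))$, this is the closed system derived in \cite{mst}.

Our proofs use only that the inputs $Z^i$ are i.i.d.\ continuous adapted processes with a square-integrable supremum. They do rely on the noise being additive and on $S$ being bounded. The constant $C$ grows with $T$, and we make no claim of convergence uniformly in time.

\end{document}
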